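# On the relative strength of chain cuts, Gomory cuts and multi-branch split cuts from any number of tableau rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cuts obtained from the cone of a simplex tableau by imposing $n$ split disjunctions at once. The basic solution is assumed to lie in each of the $n$ splits, possibly on the boundary. Such a disjunction has $2^n$ terms. We prove that each of its cuts is implied, within a factor $n^{3/2}$, by one intersection cut from a polyhedron with at most $n+1$ facets, and that $n$ facets guarantee no finite factor. Bang's affine plank conjecture would improve $n^{3/2}$ to $n$.

If every row has fractionality at least $\varphi>0$ and every column has at most $\Delta$ nonzero entries, the $n$ Gomory cuts alone are within a factor $\Delta/\varphi$. At half-integral basic solutions this is optimal up to an absolute constant. A factor $o(\Delta)$ is guaranteed neither by $2^{o(n/\Delta)}$ cuts valid for the disjunction nor, unless P = NP, by a polynomial-time algorithm.

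## 1 Introduction

Our starting point is the system

$$x=f+\sum_{j=1}^k r^js_j,\qquad x\in\mathbb Z^n,\qquad s\in\mathbb R^k_+, \tag{1}$$

with rational data. Its rows may be tableau rows or integer combinations of them, and they need not be linearly independent. We write $\Gamma$ for the sequence $r^1,\dots,r^k$. Throughout, the matrix with these columns has no zero row, and $f\in[0,1]^n\setminus\{0,1\}^n$.

Every solution of (1) lies in

$$X(f;\Gamma):=\{s\in\mathbb R^k_+:\ x_i\le 0\text{ or }x_i\ge 1\text{ for each }i\in[n]\},$$

where $x$ is given by the equation in (1). This is a *multi-branch split disjunction* [15, 11]. Let $\mathrm M(f;\Gamma)$ be the closed convex hull of $X(f;\Gamma)$.

For $n=2$, Awate, Cornuéjols, Guenin and Tunçel [2] showed that Type 2 triangles approximate the integer hull within a factor $1.5$. Splits give no fixed factor [8]. The main step in [2] replaces a quadrilateral around the unit square by triangles, each keeping two of its edges. In disjunctive language, four terms are replaced by three. We ask what becomes of this simplification for general $n$.

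For the full integer hull, the answer is discouraging. Averkov, Basu and Paat [1] proved that a factor independent of the data requires lattice-free polyhedra with more than $2^{n-1}$ facets. With $n+1$ facets, their bound is exponential in $n$ and grows with the denominator of $f$. We show that for $\mathrm M(f;\Gamma)$, $n+1$ facets give a polynomial factor, uniformly in $f$.

Cuts for $\mathrm M(f;\Gamma)$ were studied by Balas and Qualizza [5]. Approximation bounds for multi-branch splits on packing sets appear in [10].

### 1.1 Families of cuts

Suppose that no row of the matrix vanishes at $s\ge0$. Then all large multiples of $s$ lie in $X(f;\Gamma)$. Such points $s$ are dense in $\mathbb R^k_+$, so $\mathrm M(f;\Gamma)$ is nonempty and *upper comprehensive*, that is, closed under adding nonnegative vectors. It is therefore described by $s\ge0$ and its valid inequalities $\gamma^Ts\ge1$ with $\gamma\ge0$. We call these *multi-branch cuts*.

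A closed convex set $B$ is *lattice-free* if its interior contains no integer point. If $f$ is in the interior of $B$, the *intersection cut* [4] of $B$ is $\sum_j\psi_B(r^j)s_j\ge1$, where $\psi_B$ is the gauge of $B-f$.

**Remark 1.1.** *If such a set $B$ contains $[0,1]^n$, its intersection cut is a multi-branch cut.*

Indeed, suppose that an interior point $x$ of $B$ has no coordinate in $(0,1)$. Let $v$ be the vertex of the cube nearest to $x$. The point $v-\epsilon(x-v)$ is in the cube for small $\epsilon>0$, so $v$ is interior to $B$, a contradiction.

The two *sides* of row $i$ are the halfspaces $x_i\le0$ and $x_i\ge1$. Order the rows in any way. Let $H_q$ be one side of the $q$-th row and $\bar H_q$ the other. The associated *chain* is the disjunction with the $n+1$ terms

$$T_q:=\bar H_1\cap\dots\cap\bar H_{q-1}\cap H_q\quad(q\in[n]),\qquad T_{n+1}:=\bar H_1\cap\dots\cap\bar H_n.$$

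A *chain cut* is an inequality $\gamma^Ts\ge1$, with $\gamma\ge0$, that holds whenever $s\ge0$ and $x$ lies in a term of a given chain. For $n=2$ and $f$ inside the unit square, the Type 2 triangles of [2, Section 4] give chain cuts.

If $0<f_i<1$, the *Gomory cut* of row $i$ is

$$\sum_{j=1}^k\max\left\{\frac{r^j_i}{1-f_i},\frac{-r^j_i}{f_i}\right\}s_j\ge1. \tag{2}$$

The *fractionality* of row $i$ is $\varphi_i:=\min\{f_i,1-f_i\}$.

We drop $f$ and $\Gamma$ from the notation and define four subsets of $\mathbb R^k_+$ by the cuts they satisfy:

- $\mathrm G$: the Gomory cuts;
- $\mathrm C$: all chain cuts;
- $\mathrm L_p$: all intersection cuts of lattice-free polyhedra with at most $p$ facets;
- $\mathrm M_p$: all multi-branch cuts of subsystems with at most $p$ rows.

### 1.2 Comparing relaxations

For upper comprehensive convex sets $C_1,C_2\subseteq\mathbb R^k_+$, we use the measure of [14, 8, 2],

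$$\rho[C_1,C_2]:=\inf\{\lambda>0:\lambda C_1\subseteq C_2\}.$$

For $c\ge0$, let $z(c):=\min\{c^Ts:s\in X\}$. This is the bound obtained by branching on all $n$ rows. Our lower bounds use the following observation.

**Remark 1.2.** *If $\bar s\in C_1$ and $c^T\bar s>0$, then $\rho[C_1,\mathrm M]\ge z(c)/c^T\bar s$.*

Our first upper bound involves a geometric constant. Let $b(n)$ be the least $b$ with this property: every compact convex set in $\mathbb R^n$ whose $n$ coordinate projections have length at least $b$ contains a point with no coordinate in $(0,1)$. We check in Section 2 that a theorem of Ball [6] gives

$$n\le b(n)\le n^{3/2}.$$

Bang's affine plank conjecture [7] says that planks covering a convex body have total relative width at least $1$. It implies $b(n)=n$. See [3] for recent work on the conjecture.

### 1.3 A summary of the main results

The first two theorems extend the contrast between Type 2 triangles and splits to every dimension.

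**Theorem 1.3.** *Let $f\in[0,1]^n\setminus\{0,1\}^n$.*

1. *If $\gamma^Ts\ge1$ is a multi-branch cut, then $b(n)\gamma^Ts\ge1$ is a chain cut. Moreover,*
$$\rho[\mathrm L_{n+1},\mathrm M]\le\rho[\mathrm C,\mathrm M]\le b(n)\le n^{3/2}.$$
2. *Given $c\ge0$, solving $n^2+n+1$ linear programs yields a chain whose bound $z'$ satisfies $z'\le z(c)\le b(n)z'$.*

**Theorem 1.4.** *Let $n\ge2$.*

1. *For $f=(0,\dots,0,\frac12)^T$, the ratio $\rho[\mathrm L_n,\mathrm M]$ is unbounded as $\Gamma$ varies.*
2. *A single chain cut cannot guarantee a factor smaller than $n$.*

When all rows are fractional, the Gomory cuts give a bound that depends on the density of the columns rather than on $n$.

**Theorem 1.5.** *Let $f\in(0,1)^n$ and*
$$\lambda:=\max_{j\in[k]}\ \sum_{i:\,r^j_i\ne0}\frac1{\varphi_i}.$$
*For every $\bar s\in\mathrm G$ there is $s\in X$ with $s\le\lambda\bar s$. In particular, if all $\varphi_i\ge\varphi$ and each column has at most $\Delta$ nonzero entries, then $\rho[\mathrm G,\mathrm M]\le\Delta/\varphi$.*

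**Theorem 1.6.** *For every $n$ and every rational $\varphi\in(0,\frac12]$, there is an instance with two columns and all $f_i=\varphi$ such that*
$$\rho[\mathrm G,\mathrm M]\ge1+\frac{n-1}{4\varphi(1-\varphi)}.$$

Thus, at $f=\frac12\mathbf 1$, the worst-case factor of the Gomory cuts lies between $\Delta$ and $2\Delta$. The next theorem shows that much more expensive methods gain at most a constant factor.

**Theorem 1.7.** *There is an absolute constant $\kappa>0$ such that the following holds for every integer $\Delta\ge1/\kappa$. Consider instances with $f=\frac12\mathbf 1$ and at most $\Delta$ nonzero entries per column. There are such instances, with $n$ arbitrarily large, for which:*

1. *$\rho[\mathrm M_p,\mathrm M]\ge\kappa\Delta$ whenever $p\le\kappa n/\Delta$;*
2. *$\rho[P,\mathrm M]\ge\kappa\Delta$ for every polyhedron $P\supseteq\mathrm M$ defined by $s\ge0$ and at most $2^{\kappa n/\Delta}$ further inequalities.*

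*In addition:*

3. *On this class of instances, it is NP-hard to approximate $z(\mathbf 1)$ within a factor $\kappa\Delta$. Without the restriction on the columns, it is NP-hard within $n^{1-\eta}$ for every fixed $\eta\in(0,1)$.*

For dense tableaux, even the cuts from all subsets of half the rows can be almost as weak as the Gomory cuts.

**Theorem 1.8.** *For infinitely many $n$, there is an instance with $f=\frac12\mathbf 1$ and $\rho[\mathrm M_{\lfloor n/2\rfloor},\mathrm M]=\Omega(n/\log^2n)$.*

### 1.4 Organization of the remainder of the paper

Section 2 treats chain cuts and proves Theorem 1.3. Section 3 treats Gomory cuts and proves Theorem 1.5. The examples for Theorems 1.4, 1.6 and 1.8 are in Section 4. Section 5 encodes Boolean formulas as tableaux and proves Theorem 1.7.

## 2 Upper bound for $\rho[\mathrm C,\mathrm M]$

We use the following form of Ball's plank theorem.

**Theorem 2.1** ([6, Theorem 8]). *Let $(a_{ij})$ be a real $n\times n$ matrix with unit diagonal, let $m\in\mathbb R^n$, and let $w_1,\dots,w_n>0$. There is $\lambda\in\mathbb R^n$ with $\sum_j\lambda_j^2/w_j\le\sum_jw_j$ and $|\sum_ja_{ij}\lambda_j-m_i|\ge w_i$ for all $i$.*

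**Lemma 2.2.** *The number $b(n)$ is well defined, is nondecreasing in $n$, and satisfies $n\le b(n)\le n^{3/2}$.*

*Proof.* Let $K$ be a compact convex set whose coordinate projections have length at least $n^{3/2}$. Choose $u^j,v^j\in K$ with $u^j_j-v^j_j=n^{3/2}$. Define

$$\bar x:=\frac1{2n}\sum_j(u^j+v^j),\qquad a_{ij}:=\frac{u^j_i-v^j_i}{n^{3/2}}.$$

Apply Theorem 2.1 with $w_i=\frac12$ and $m_i=\frac12-\bar x_i$. The resulting vector satisfies $|\lambda_j|\le\sqrt n/2$ for all $j$. Hence

$$x:=\frac1n\sum_j\left(\frac{u^j+v^j}2+\frac{\lambda_j}{\sqrt n}(u^j-v^j)\right)$$

belongs to $K$, and $|x_i-\frac12|\ge\frac12$ for all $i$. This proves the upper bound.

For $t<n$, every point of $\{x:\|x-\frac12\mathbf 1\|_1\le t/2\}$ has a coordinate in $(0,1)$. This proves the lower bound.

The infimum of the admissible values of $b$ is itself admissible: dilate $K$ by $1+\epsilon$ and pass to a limit. Monotonicity follows by taking the product of $K$ with a long interval. □

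**Lemma 2.3.** $\mathrm L_{n+1}\subseteq\mathrm C$.

*Proof.* Let $\gamma^Ts\ge1$ be a chain cut. A term $T_q$ is given by inequalities $\sigma_i(x_i-f_i)\ge d_i$ on distinct rows, with $\sigma_i=\pm1$. By linear programming duality, or by Farkas' lemma if the term is infeasible, there are multipliers $y_i\ge0$ with

$$\sum_iy_id_i\ge1,\qquad\sum_iy_i\sigma_ir^j_i\le\gamma_j\quad(j\in[k]).$$

Let $u^q:=\sum_iy_i\sigma_ie_i$, which is nonzero. Then $(u^q)^T(x-f)\ge1$ on $T_q$.

Every integer point lies in some term. Therefore

$$B:=\{x:(u^q)^T(x-f)\le1,\ q\in[n+1]\}$$

is lattice-free, and it has $f$ in its interior. Finally, $\psi_B(r^j)=\max\{0,\max_q(u^q)^Tr^j\}\le\gamma_j$. □

We find the chain by a greedy form of probing [17]: each step sets aside the most expensive side.

*Proof of Theorem 1.3.* We begin with part 2. Suppose $H_1,\dots,H_{q-1}$ have been chosen, where $q\le n$. For each side $H$ of each unused row, solve

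$$\min\{c^Ts:\ s\ge0,\ x\in\bar H_1\cap\dots\cap\bar H_{q-1}\cap H\}, \tag{3}$$

with value $+\infty$ if the program is infeasible. Let $H_q$ be a side of largest value, and call this value $z_q$. After step $n$, let $z_{n+1}$ be the minimum of $c^Ts$ over the last term. In total we solve $n^2+n+1$ programs.

The bound of the chain is $z':=\min_qz_q$. Since the terms cover $X$, we have $z'\le z(c)<\infty$. If $z'=z_{n+1}$, then $z(c)=z'$, because every point of the last term is in $X$.

Suppose instead that $z'=z_q$ with $q\le n$. By the choice of $H_q$, every program (3) at step $q$ has an optimal solution of cost at most $z'$. Let $Q$ be the convex hull of these solutions, one for each side, and let $b:=b(n)$.

Consider a row $i$ that was unused before step $q$. The set $Q$ meets both of its sides, so the range of $x_i$ on $bQ$ has length at least $b$. Applying Lemma 2.2 to the unused coordinates, we obtain $s'\in Q$ such that $bs'$ satisfies the disjunctions of all unused rows.

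Now consider a row used before step $q$. The point $s'$ lies on one of its sides, so

$$\sum_jr^j_is'_j\ge1-f_i\qquad\text{or}\qquad-\sum_jr^j_is'_j\ge f_i.$$

Both right-hand sides are nonnegative, since $f_i\in[0,1]$. As $b\ge1$, the point $bs'$ lies on the same side. Hence $bs'\in X$ and $z(c)\le bz'$.

For part 1, take $c=\gamma$. Then $z(c)\ge1$, so $b\gamma^Ts\ge1$ holds on every term of the chain. It follows that $b\,\mathrm C\subseteq\mathrm M$. Lemma 2.3 gives the remaining inequality. □

## 3 Upper bound for $\rho[\mathrm G,\mathrm M]$

A point $\bar s$ satisfies the Gomory cuts only if the box between $0$ and $\bar s$ is wide in the direction of every row. We look for a point of $X$ in a multiple of this box. The sign selection below is due to Bang [7]. Preparing the matrix for it by a rescaling follows Ball [6], and Nazarov [16] used Bang's argument in a related way to construct bounded functions.

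**Lemma 3.1.** *Let $(a_{ij})$ be a real matrix with $W_i:=\sum_j|a_{ij}|>0$ for all $i$. Suppose that*
$$\sum_{i:\,a_{ij}\ne0}\frac1{W_i}\le1\qquad\text{for every }j. \tag{4}$$
*Then, for any real numbers $m_i$, there is a vector $y$ with entries in $[0,1]$ such that $|\sum_ja_{ij}y_j-m_i|\ge\frac12$ for all $i$.*

*Proof.* Discard the zero columns and let $J_i:=\{j:a_{ij}\ne0\}$. For a positive vector $\theta$, define

$$L_j:=\sum_i\theta_i|a_{ij}|,\qquad g_{il}:=\sum_j\frac{a_{ij}a_{lj}}{L_j}.$$

**Claim.** *We can choose $\theta>0$ so that $\theta_ig_{ii}\ge1$ for all $i$.*

*Proof of claim:* Let $N_{il}:=W_i^{-2}\sum_{j\in J_i}|a_{lj}|$. By (4),

$$\sum_iW_iN_{il}=\sum_j|a_{lj}|\sum_{i:\,j\in J_i}\frac1{W_i}\le W_l. \tag{5}$$

The entry $N_{il}$ is positive exactly when $J_i\cap J_l\ne\emptyset$. This relation is symmetric, so $N$ is a direct sum of irreducible nonnegative matrices. Each block has a positive Perron eigenvector, and (5) shows that its eigenvalue is at most $1$.

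We obtain $\theta>0$ with $N\theta\le\theta$, that is, $\sum_{j\in J_i}L_j\le\theta_iW_i^2$. The Cauchy–Schwarz inequality gives

$$W_i^2\le g_{ii}\sum_{j\in J_i}L_j\le\theta_ig_{ii}W_i^2. \qquad\diamond$$

Let $\mu_i:=2m_i-\sum_ja_{ij}$. Choose signs $\varepsilon_i=\pm1$ that maximize

$$\sum_{i,l}g_{il}\theta_i\theta_l\varepsilon_i\varepsilon_l-2\sum_i\mu_i\theta_i\varepsilon_i.$$

Reversing $\varepsilon_i$ does not increase this expression. Since $(g_{il})$ is symmetric, this means

$$\varepsilon_i\Big(\sum_lg_{il}\theta_l\varepsilon_l-\mu_i\Big)\ge\theta_ig_{ii}\ge1.$$

Now set $y_j:=\frac12+\frac1{2L_j}\sum_l\theta_l\varepsilon_la_{lj}$. The definition of $L_j$ gives $y_j\in[0,1]$, and

$$\sum_ja_{ij}y_j-m_i=\frac12\Big(\sum_lg_{il}\theta_l\varepsilon_l-\mu_i\Big).$$

The lemma follows. □

*Proof of Theorem 1.5.* Let $\bar s\in\mathrm G$. By (2), $\sum_j|r^j_i|\bar s_j\ge\varphi_i$ for each $i$. Put $a_{ij}:=\lambda r^j_i\bar s_j$. Then $W_i\ge\lambda\varphi_i$, so (4) holds by the choice of $\lambda$.

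Apply Lemma 3.1 with $m_i=\frac12-f_i$, and put $s_j:=\lambda\bar s_jy_j$. Then $0\le s\le\lambda\bar s$ and $|x_i-\frac12|\ge\frac12$ for all $i$. Thus $s\in X$, and $\lambda\bar s\in\mathrm M$. □

Two extensions require no further argument.

**Remark 3.2.** The numbers $m_i$ in Lemma 3.1 are arbitrary, so here the splits need not contain $f$. Consider a branch-and-bound tree for (1) that uses $t$ distinct splits. Suppose that each normal $\pi$ has $\pi^Tf$ at distance at least $\varphi>0$ from $\mathbb Z$. Then the bound of the tree for an objective $c\ge0$ is at most $t/\varphi$ times the bound from the Gomory cuts of the rows $\pi^Tx$.

**Remark 3.3.** If $s_j$ is an integer variable, we may add any integer vector to $r^j$ before deriving cuts. The Gomory mixed integer cut of a row dominates (2) for every such modification. Hence, if all $\varphi_i\ge\varphi>0$, the $n$ Gomory mixed integer cuts are within a factor $n/\varphi$ of all these strengthened multi-branch cuts taken together.

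## 4 Lower bounds

*Proof of Theorem 1.4.* The example for part 1 is in the spirit of those in [8, 1]. Fix $\epsilon>0$ and an integer $N\ge n/(2\epsilon)$. Let $\Gamma$ consist of the $n(n-1)$ vectors $e_i\pm Ne_j$ with $i<j$. We call $i$ the *leading index* of such a column.

Suppose $\mathbf 1^Ts<1$. If $s=0$, then $x_n=\frac12$. Otherwise $0<x_i<1$, where $i$ is the smallest leading index in the support of $s$. Hence $z(\mathbf 1)\ge1$. By Remark 1.2, it suffices to show that $\epsilon\mathbf 1\in\mathrm L_n$.

Suppose that the intersection cut of a lattice-free polyhedron $B$ with at most $n$ facets cuts off $\epsilon\mathbf 1$. Then $f$ and all the points $f+\epsilon r^j$ are interior to $B$. Having at most $n$ facets, $B$ is unbounded.

Every full-dimensional lattice-free convex set lies in a maximal one, which is the sum of a polytope and a linear space [9]. So there are a lattice-free set $B'\supseteq B$ and a vector $v\ne0$ with $B'+\mathbb Rv=B'$. Let $v_i$ be the first nonzero entry of $v$.

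If $i=n$, the line $f+\mathbb Rv$ passes through the origin, a contradiction. If $i<n$, the interior of $B'$ contains

$$f+\epsilon e_i-\frac\epsilon{v_i}v+u$$

for every $u$ supported on the coordinates after $i$ with $\|u\|_1\le\epsilon N$. The first $i$ coordinates of this point are zero. Since $\epsilon N\ge n/2$, we can choose $u$ to make the others integral. This is again a contradiction.

For part 2, take $f=\frac12\mathbf 1$ and the columns $\pm e_i$. Then $z(\mathbf 1)=n/2$, while the first term of any chain contains a point with $\mathbf 1^Ts=\frac12$. □

*Proof of Theorem 1.6.* For row $i$, we use one of the two forms

$$x_i=\varphi+ns_2-(i-1+\varphi)(s_1+s_2),\qquad x_i=\varphi-ns_2+(i-\varphi)(s_1+s_2).$$

Suppose $\sigma:=s_1+s_2$ lies in $(0,1)$, and choose $i$ with $ns_2/\sigma\in[i-1,i]$. In either form, $x_i-\varphi\in\sigma[-\varphi,1-\varphi]$, so $0<x_i<1$. Also $0\notin X$. Thus $z(\mathbf 1)\ge1$.

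For the two forms, the coefficients of the Gomory cut sum respectively to

$$2+\frac{i-1}\varphi+\frac{n-i}{1-\varphi}\qquad\text{and}\qquad2+\frac{i-1}{1-\varphi}+\frac{n-i}\varphi.$$

Choose the form with the larger sum. That sum is at least the average $A:=2+\frac{n-1}{2\varphi(1-\varphi)}$. Therefore $(1/A,1/A)^T\in\mathrm G$, and $\rho[\mathrm G,\mathrm M]\ge A/2$. □

In the rest of the paper, $f=\frac12\mathbf 1$. We specify a row by a linear form $g$, with $x_i=\frac12+\frac12g(s)$. Its disjunction then reads $|g(s)|\ge1$.

*Proof of Theorem 1.8.* Let $\ell$ be large, and put

$$N:=2^\ell,\qquad q:=\lfloor N/(40\ell^2)\rfloor,\qquad H:=\lceil2q\ln(q\ell)\rceil.$$

Index the columns by $\{0,1\}^\ell$. For $t\in[\ell]$ and $e\in\{0,1\}$, let $S_{t,e}$ be the sum of the $s_j$ with $j_t=e$. The rows are

$$\sum_{j\ne i}s_j\qquad(i\in\{0,1\}^\ell), \tag{6}$$

$$(1+1/q)^hS_{t,e}-S_{t,1-e}\qquad(t\in[\ell],\ e\in\{0,1\},\ h=0,\dots,H). \tag{7}$$

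There are $2\ell(H+1)\le8q\ell^2\le N/5$ rows of type (7). Hence $N\le n\le1.2N$.

**Claim.** $z(\mathbf 1)\ge q$.

*Proof of claim:* Suppose $s\in X$ and $\mathbf 1^Ts<q$. Choose the string $i$ so that $S_{t,i_t}\ge S_{t,1-i_t}$ for every $t$. Row (6) for this string gives $\sum_tS_{t,1-i_t}\ge1$. So, for some $t$, the numbers $u:=S_{t,1-i_t}$ and $v:=S_{t,i_t}$ satisfy $1/\ell\le u\le v<q$.

Let $h\ge0$ be the largest integer with $(1+1/q)^hu\le v$. Since $v/u<q\ell$, we have $h\le H$. But then

$$0\le v-(1+1/q)^hu\le v/q<1,$$

which violates a row of type (7). $\diamond$

The unit vector of column $i$ satisfies every row except row (6) for $i$. A set of at most $n/2$ rows omits at least $0.4N$ rows of type (6). The average of the corresponding unit vectors is at most $\frac{2.5}N\mathbf 1$. Hence $\frac{2.5}N\mathbf 1\in\mathrm M_{\lfloor n/2\rfloor}$, and Remark 1.2 gives a ratio of at least $0.4q$. □

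## 5 Lower bounds for arbitrary cuts and algorithms

Let $\Phi$ be a formula in conjunctive normal form with $N$ variables. Assume that each clause has at most $w$ literals, on distinct variables, and that each variable occurs in at most $d$ clauses. Fix a positive integer $q$.

We create one column for each literal. For a variable $v$, let $Y_v:=s_v+s_{\bar v}$. For a clause $C$, let $Y_C$ be the sum of $Y_v$ over its variables, and let $S_C$ be the sum of $s$ over its literals. The rows are

$$2ws_v-\frac hqY_v\qquad(v\text{ a variable},\ h=q,\dots,(2w-1)q), \tag{8}$$

$$2wS_C-\frac hqY_C\qquad(C\text{ a clause},\ h=0,\dots,q). \tag{9}$$

Each column has at most $2(w+d)q$ nonzero entries, and $N\le n\le2(w+d)qN$. The *incidence vector* of a truth assignment is $1$ on its true literals and $0$ elsewhere.

**Lemma 5.1.**

1. *The incidence vector of an assignment satisfies all rows (8), and the rows (9) of every clause that the assignment satisfies.*
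2. *Let $s\in X$, and declare $v$ true when $s_v\ge s_{\bar v}$. Then $s$ is at least $1/(4w)$ on every true literal. If this assignment violates $V$ clauses, then $\mathbf 1^Ts\ge2qV/d$.*

*Proof.* For an incidence vector, $Y_v=1$ and $2ws_v\in\{0,2w\}$. Since $1\le h/q\le2w-1$, the forms (8) have absolute value at least $1$. For a satisfied clause, $S_C\ge1$ and $Y_C\le w$, so the forms (9) are at least $w$. This proves part 1.

For part 2, each form (8) has absolute value at most $2wY_v$. Hence $Y_v\ge1/(2w)$, which gives the first assertion. We now show that $Y_C\ge2q$ for every violated clause $C$.

**Case 1:** *Some variable $v$ of $C$ has $2ws_v/Y_v\in[1,2w-1]$.* This ratio is within $1/(2q)$ of one of the numbers $h/q$ in (8). The corresponding row gives $1\le Y_v/(2q)\le Y_C/(2q)$.

**Case 2:** *There is no such variable.* Then, for each variable $v$ of $C$, the false literal has value less than $Y_v/(2w)$. All literals of $C$ are false, so $2wS_C/Y_C\in[0,1]$. This ratio is within $1/(2q)$ of one of the numbers $h/q$ in (9), and again $1\le Y_C/(2q)$.

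Finally, $\sum_CY_C\le d\,\mathbf 1^Ts$. □

We use two known results.

- **Good sparse codes** [13]. There are constants $w_0$ and $\alpha>0$ such that, for infinitely many $m$, some binary matrix $A$ has $m$ columns, at most $m/2$ rows, at most $w_0$ ones in each row and column, and every set of at most $\alpha m$ columns linearly independent over $\mathbb F_2$.
- **Hardness of bounded-occurrence 3SAT** [12]. There is $\epsilon_0>0$ such that the following problem is NP-hard. Given a formula with three distinct variables in each clause and five occurrences of each variable, distinguish the case where it is satisfiable from the case where every assignment violates at least an $\epsilon_0$ fraction of the clauses.

*Proof of Theorem 1.7.* Take a matrix $A$ as above, with $m$ large. Introduce a Boolean variable $\xi_i$ for each row of $A$ and a Boolean variable $\zeta_j$ for each column. Let $\Phi$ express the equations

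$$\zeta_j=(\xi^TA)_j\pmod 2\qquad(j\in[m]),$$

using at most $2^{w_0}$ clauses for each. We may take $w=w_0+1$ and $d=w_02^{w_0}$. Put $q:=\lfloor\Delta/(2(w+d))\rfloor$. If $\kappa$ is small enough, then $q\ge1$ and $q=\Omega(\Delta)$. Also $n\le\frac32\Delta m$.

Call $\beta\in\{0,1\}^m$ *far* if its Hamming distance from every vector $\xi^TA$ is at least $m/10$. A Hamming ball of radius $m/10$ has at most $2^{0.47m}$ points, so at most $2^{0.97m}$ vectors are not far. Thus at least $2^{m-1}$ vectors are far.

For any $\beta$, let $s^\beta$ be $0$ on the $m$ literals expressing $\zeta_j\ne\beta_j$, and $1$ on all other literals. Let $c^\beta$ be $q$ on those $m$ literals, and $1$ on all others. Then $(c^\beta)^Ts^\beta\le2m$.

**Claim 1.** *If $\beta$ is far, then $z(c^\beta)\ge\kappa_0qm$, where $\kappa_0:=\min\{\frac1{80w},\frac1{10d}\}$.*

*Proof of claim:* Let $s\in X$, and let $(\xi,\zeta)$ be the assignment of Lemma 5.1(2). If $\zeta$ differs from $\beta$ in at least $m/20$ places, each such place contributes at least $q/(4w)$ to the cost. Otherwise $\zeta$ differs from $\xi^TA$ in at least $m/20$ places. Then at least $m/20$ clauses are violated, and the cost is at least $\mathbf 1^Ts\ge qm/(10d)$. $\diamond$

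*Part 1.* Fix a far $\beta$ and a set of at most $\alpha m$ tableau rows. The rows of type (9) in this set come from at most $\alpha m$ equations. By linear independence, some $\xi$ satisfies those equations with $\zeta=\beta$. The incidence vector of $(\xi,\beta)$ satisfies the chosen rows and is at most $s^\beta$.

Hence $s^\beta\in\mathrm M_p$ for $p\le\alpha m$, and Claim 1 gives $\rho[\mathrm M_p,\mathrm M]\ge\kappa_0q/2$. Since $m\ge2n/(3\Delta)$, part 1 follows for small $\kappa$.

*Part 2.* We bound the number of points $4s^\beta$ that one inequality can remove.

**Claim 2.** *A multi-branch cut is violated by $4s^\beta$ for fewer than $2^{(1-\alpha/6)m}$ vectors $\beta$.*

*Proof of claim:* Suppose that $\gamma^Ts\ge1$ is violated for all $\beta$ in a set of size at least $2^{(1-\alpha/6)m}$. Draw $\beta$ uniformly from this set, and let $\bar s$ be the mean of $s^\beta$. Then $4\gamma^T\bar s<1$.

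Call $j$ *biased* if $\Pr[\beta_j=1]\notin[\frac14,\frac34]$. A biased coordinate has entropy less than $5/6$ bits. By subadditivity of entropy, at most $\alpha m$ coordinates are biased.

By linear independence, there is $\xi$ such that $\zeta:=\xi^TA$ takes the more likely value on every biased coordinate. The incidence vector of $(\xi,\zeta)$ lies in $X$ and is at most $4\bar s$. It therefore violates the cut, a contradiction. $\diamond$

Every inequality valid for $\mathrm M$ is either implied by $s\ge0$ or is a positive multiple of a multi-branch cut. Suppose that $P$ has at most $2^{\alpha m/6-1}$ inequalities besides $s\ge0$. By Claim 2, they remove $4s^\beta$ for fewer than $2^{m-1}$ vectors $\beta$. So $4s^\beta\in P$ for some far $\beta$, and Claim 1 gives $\rho[P,\mathrm M]\ge\kappa_0q/8$. Part 2 follows for small $\kappa$.

*Part 3.* Apply the construction with $w=3$ and $d=5$ to a formula from [12]. If it has $N$ variables, it has $5N/3$ clauses. By Lemma 5.1, $z(\mathbf 1)\le N$ in the satisfiable case, and $z(\mathbf 1)\ge\frac23\epsilon_0qN$ in the other case.

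Taking $q=\lfloor\Delta/16\rfloor$ proves the first assertion. For the second, take $q=N^{\lceil1/\eta\rceil}$. The reduction remains polynomial and $n\le16qN$. Hence $q/n^{1-\eta}\ge N^\eta/16$, so the gap exceeds $n^{1-\eta}$ for large $N$. □

## 6 Concluding remarks

Table 1 collects the worst-case factors relative to $\mathrm M$.

| Method | Instances | Lower bound | Upper bound |
|---|---|---|---|
| All intersection cuts with at most $n$ facets | $f\in[0,1]^n$, $n\ge2$ | $+\infty$ | $+\infty$ |
| One chain cut | $f\in[0,1]^n$ | $n$ | $b(n)\le n^{3/2}$ |
| Gomory cuts | $f=\frac12\mathbf 1$, at most $\Delta$ nonzeros per column | $\Delta$ | $2\Delta$ |
| Best polynomial-time algorithm, if P ≠ NP | the same, $\Delta$ large | $\kappa\Delta$ | $2\Delta$ |
| Multi-branch cuts from half the rows | $f=\frac12\mathbf 1$, infinitely many $n$ | $\Omega(n/\log^2n)$ | $2n$ |

Table 1: Strength of approximations of the multi-branch hull.

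Chains play for $n$ rows the role that Type 2 triangles play for two. They need the fewest facets that allow a finite factor for every $f$, and a good chain can be found by linear programming. At half-integral basic solutions, the Gomory cuts already attain the best possible order of approximation.

These results have two limitations. They concern the multi-branch hull, and by [1] Theorem 1.3 cannot hold for the integer hull when $n\ge3$. We also do not determine the exact factor of a single chain cut. It lies between $n$ and $b(n)$, so it equals $n$ if Bang's conjecture holds, and any improved bound on $b(n)$ carries over directly.
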